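# Complete verification for well-posed factorable optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A rigorous global optimization method must prove that feasible points exist and that the regions it discards contain no further minimizers. The known tests need regularity, or robustness under all continuous perturbations, and they can fail on well-posed problems.

This paper shows that stability alone suffices. We treat problems on a bounded box that are built from algebraic operations, exp, log, sin, cos and arctan. A single algorithm proves every feasibility, exclusion or uniqueness assertion, of a specified universal–existential form, that stays true under small smooth perturbations of the transcendental operations. It never proves a false assertion. In particular, the optimal value of every well-posed problem of this class can be enclosed to any accuracy.

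No constraint qualification, no restriction on the number of constraints and no form of Schanuel's conjecture is assumed. The algorithm searches for a formal proof, and no bound on its running time is claimed.

**Keywords** global optimization · validated enclosure · existence test · uniqueness test · exclusion region · well-posedness · quasi-decidability

**Mathematics Subject Classification** 65G20 · 90C26 · 03C64

## 1 Introduction

A rigorous branch and bound method obtains an upper bound on the optimal value only by proving that a feasible point exists. To discard a neighborhood of a minimizer, it must also prove that no other minimizer lies there. For regular problems, Schichl, Markót and Neumaier (2014) do both by constructing inclusion and exclusion regions from derivatives up to order three. They note that their construction breaks down under degeneracy, and that symbolic steps are then needed.

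This paper asks how far verification can go when symbolic steps are allowed. Interval methods can only solve well-posed problems; see Rump (2010). We prove a converse for factorable problems on bounded boxes: feasibility, exclusion and uniqueness can be verified whenever they are stable under small smooth perturbations (Theorem 5).

The usual feasibility tests rely on constraints of full rank; see Kearfott (1998), Domes and Neumaier (2015), and Füllner, Kirst and Stein (2021). The procedures of Gao, Avigad and Clarke (2012) need no regularity, but establish only approximate feasibility.

Topological tests reach further. Franek, Ratschan and Zgliczynski (2016) verify every square system whose solvability survives small continuous perturbations. For general systems of equations and inequalities they prove this impossible with interval evaluations alone. They leave open whether it remains impossible when the expressions may be inspected. Franek and Krčál (2015) decide robust solvability of $m$ piecewise linear equations in dimension $n$ if $n\le 2m-3$, $m\le 2$, or $m$ is even, and prove undecidability otherwise. Lipparini and Ratschan (2023) treat systems that are robust after fixing variables.

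Robustness under continuous perturbations is, however, too strong a demand in optimization. A small continuous change of the objective turns any given feasible point into a local minimizer, so exclusion regions call for smooth perturbations. Even for feasibility the smooth notion covers strictly more problems (Example 1).

On the symbolic side, polynomial problems are decidable by Tarski (1951). With the exponential function, decidability is known under Schanuel's conjecture; see Macintyre and Wilkie (1996) and Berarducci and Gallinaro (2026). We borrow from Macintyre and Wilkie the idea of searching for proofs from a computable list of true axioms. The new step is to turn any model of the axioms in which an assertion fails into arbitrarily small smooth perturbations of the real problem for which it fails.

Section 2 defines stable assertions, and Section 3 collects the results we quote. Section 4 describes the method, and Section 5 proves the main theorem. Section 6 draws the consequences for optimization and discusses the limits of the theorem. Section 7 contains examples.

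Boxes are in bold face, and $\|\cdot\|$ is the maximum norm. We study the problem

$$\min f(x)\quad\text{s.t.}\quad F(x)=0,\quad x\in\mathbf x, \tag{1}$$

where $\mathbf x\subset\mathbb R^n$ is a compact box with rational endpoints and $F$ has $m$ components. The optimal value is $f^*$, with $f^*=\infty$ if (1) is infeasible.

**Definition 1** A **code list** computes a vector $u(x)\in\mathbb R^N$, starting from $u_i=x_i$ for $i\le n$, by steps of two kinds.

- An **algebraic step** applies to earlier entries a continuous function with open domain whose graph is semialgebraic over $\mathbb Q$. Examples are rational constants, arithmetic operations, square roots, min and max.
- A **transcendental step** applies exp, log, arctan or the pair (cos, sin) to an earlier entry.

All steps must be defined for every $x\in\mathbf x$, and an integer $B$ with $\|u(x)\|<B$ on $\mathbf x$ is part of the data. The list is **smooth** if its algebraic steps are rational constants, arithmetic operations and square roots of positive numbers. Problem (1) is **factorable** if $f$ and the $F_i$ are entries of a given code list.

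## 2 Stable assertions

Let the code list have $q$ transcendental steps. The $j$th of them, with argument $v$, imposes a relation $y_j=e^{\lambda_j\xi_j}$ with $\lambda_j\in\{1,\mathrm i\}$. We perturb it to $y_j=e^{\lambda_j(\xi_j+\eta_j)}$, as follows.

| step | $\lambda_j$ | $\xi_j$ | $y_j$ | perturbed result |
|---|---|---|---|---|
| exp | 1 | $v$ | result | $\exp(v+\eta_j)$ |
| log | 1 | result | $v$ | $\log v-\eta_j$ |
| (cos, sin) | i | $v$ | result, as a complex number | $(\cos,\sin)(v+\eta_j)$ |
| arctan | i | result | $(1+\mathrm iv)/\sqrt{1+v^2}$ | $\arctan v-\eta_j$ |

For small $\eta\in\mathbb R^q$ this defines a continuous function $u(x,\eta)$. Put

$$E(\xi):=(e^{\lambda_1\xi_1},\dots,e^{\lambda_q\xi_q}).$$

Let $\mathcal C$ be the set of all $(u,\xi,y)$ such that $x=(u_1,\dots,u_n)\in\mathbf x$, $\|u\|<B$, the algebraic steps hold, and $\xi,y$ are related to $u$ as in the table. For arctan steps we also require $|\xi_j|\le2$. Then $\mathcal C$ is semialgebraic over $\mathbb Q$, and for small $\eta$ the solutions of

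$$(u,\xi,y)\in\mathcal C,\qquad y=E(\xi+\eta) \tag{2}$$

are exactly the evaluations $u=u(x,\eta)$ with $x\in\mathbf x$.

**Definition 2** An **assertion** is a statement

$$\forall w\ \ \forall z^1,\dots,z^r\in\mathbf x\ \ \exists x\in\mathbf x:\quad \theta\big(w,u(z^1),\dots,u(z^r),u(x)\big), \tag{3}$$

where $w$ is a real vector and $\theta$ is a semialgebraic condition over $\mathbb Q$. If the code list is smooth, $\theta$ may also involve partial derivatives of $u$ at $z^1,\dots,z^r$.

The assertion is **stable** if there are $k\in\mathbb N$ and $\varepsilon>0$ such that it holds with $u$ replaced by $u^h(x):=u(x,h(x))$, for every smooth $h:\mathbb R^n\to\mathbb R^q$ with $\|h\|_{C^k(\mathbf x)}\le\varepsilon$.

Let $c\in\mathbb Q$, and let $R^i,R^e\subseteq\mathbf x$ be semialgebraic over $\mathbb Q$, for instance rational boxes or ellipsoids. The following statements are assertions.

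- (a) $R^i$ contains a feasible point with $f\le c$.
- (b) Every feasible point in $R^e$ has $f>c$.
- (c) Every local minimizer in $R^e$ lies in $R^i$.
- (d) $R^e$ contains at most a given number of local minimizers.
- (e) For compact $R^i$: the minimum of $f$ over the feasible points of $R^i$ exists and is not attained on the boundary of $R^i$ relative to $\mathbf x$. In particular, $R^i$ contains a local minimizer.

For example, (c) says that for every feasible $z\in R^e\setminus R^i$ and every $w>0$ there is a feasible $x$ with $\|x-z\|<w$ and $f(x)<f(z)$. For (d) one asks that $x$ improve in this way on one of several distinct points $z^j$. In (c) and (d), local minimizers may be replaced by global minimizers or, for smooth code lists, by Karush–John points.

Stability is a weak requirement, since the algebraic steps are not perturbed. For a polynomial problem every true assertion is stable. For a smooth code list, $h\to0$ in $C^k$ implies $u^h\to u$ in $C^k$. Hence an assertion about $f$ and $F$ is stable if, for some $k$, it survives all $C^k$-small changes of $f$ and $F$. This includes every assertion that follows from finitely many strict enclosures of $f$, $F$ and their derivatives.

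## 3 Prerequisites

We use Tarski's quantifier elimination for real closed fields, Gödel's completeness theorem and the existence of saturated elementary extensions. Complex numbers are treated as pairs of reals. The language $\mathcal L$ is that of ordered rings, with symbols for the real and imaginary parts of the function $\mathsf e(z)$ that equals $e^z$ for $|z|<1$ and $0$ elsewhere.

The first result rests on the bounds of Khovanskii (1991). It applies because $\mathsf e$ is definable from the Pfaffian functions exp and arctan.

**Theorem 1** (Berarducci and Servi 2004) *From an $\mathcal L$-formula $\phi(v,w)$ one can compute an integer that bounds the number of connected components of $\{v\mid\phi(v,w)\}$ for all real $w$.*

**Theorem 2** (Ax 1971) *Let $g_1,\dots,g_d$ be complex-valued analytic functions on a connected real analytic manifold, linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(g_1,\dots,g_d,e^{g_1},\dots,e^{g_d})$ over $\mathbb C$ is at least $d$ plus the generic rank of their Jacobian.*

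In an ordered field $K\supseteq\mathbb R$, we write $\mathfrak o_K$ for the set of infinitesimals, including $0$, and $a\approx b$ if $a-b$ is infinitesimal. Each finite element $a$ has a standard part $\operatorname{st}a\in\mathbb R$. For a set $Y$, $\operatorname{st}Y$ consists of the standard parts of its finite points.

Let ${}^*\mathbb R$ be a proper elementary extension of $\mathbb R$ with all its functions and relations. Let $\mathbb R_{\rm an}$ be the real field with all analytic functions restricted to compact boxes. For an ordered abelian group $\Gamma$, the Hahn field $\mathbb R((t^\Gamma))$ consists of the series $\sum c_\gamma t^\gamma$ with well-ordered support. The least exponent in a series, or in a vector of series, is denoted by $\operatorname{ord}$.

**Theorem 3**

1. (Denef and van den Dries 1988) *$\mathbb R_{\rm an}$ is o-minimal. Its bounded definable sets are subanalytic, hence finite unions of connected analytic manifolds.*
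2. (Marker and Steinhorn 1994) *If $Y$ is definable in ${}^*\mathbb R$ in the language of $\mathbb R_{\rm an}$, with parameters, then $\operatorname{st}Y$ is definable in $\mathbb R_{\rm an}$.*
3. (van den Dries, Macintyre and Marker 1994, Sections 2–3) *For finite $P\subset{}^*\mathbb R$, the definable closure of $\mathbb R\cup P$ in this language embeds elementarily over $\mathbb R$ into a Hahn field with countable divisible $\Gamma$. Analytic functions act there by Taylor expansion.*

**Theorem 4** *Let $H$ be a Hahn field.*

1. (Neumann 1949) *Let $s\in\mathfrak o_H^d$, and let $c_\alpha\in H$, $\alpha\in\mathbb N^d$, have supports in one well-ordered set. Then $\sum_\alpha c_\alpha s^\alpha$ is summable: the union of the supports is well ordered, and each exponent occurs in finitely many terms.*
2. (Priess-Crampe 1990) *A map $\Psi:\mathfrak o_H^d\to\mathfrak o_H^d$ with $\operatorname{ord}(\Psi(s)-\Psi(s'))>\operatorname{ord}(s-s')$ for all $s\ne s'$ has a fixed point.*

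## 4 The verification method

We first write (3) as an $\mathcal L$-sentence. For a smooth code list, automatic differentiation expresses the derivatives of $u$ at $z$ as rational functions of $u(z)$. We substitute these into $\theta$. The same expressions give the derivatives of $u^h$ at every point near which $h$ is constant.

Let $\mathcal G$ be the set of $(u,\xi,y)\in\mathcal C$ with $y_j=\mathsf e(\lambda_j\xi_j/B)^B$ for all $j$. Then (3) is equivalent to

$$\forall w\ \ \forall (u^1,\xi^1,y^1),\dots,(u^r,\xi^r,y^r)\in\mathcal G\ \ \exists (u,\xi,y)\in\mathcal G:\ \theta(w,u^1,\dots,u^r,u). \tag{4}$$

Next we list the axioms. Let $\Delta_\rho$ be the open polydisc of radius $\rho$ about $0$. "Holomorphic" means complex differentiable in the $\varepsilon$–$\delta$ sense. There is one axiom for each choice of the integers involved and of formulas defining $g$ and $p$. The parameters of these formulas are quantified universally.

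**(A1)** The field is real closed. On $\Delta_1$ the function $\mathsf e$ is holomorphic, with $\mathsf e(0)=1$, $\mathsf e'=\mathsf e$, $\mathsf e(\bar z)=\overline{\mathsf e(z)}$ and $|\mathsf e(z)-\sum_{j\le k}z^j/j!|\le2/(k+1)!$. Moreover, $\mathsf e(z+z')=\mathsf e(z)\mathsf e(z')$ if $z,z',z+z'\in\Delta_1$.

**(A2)** Let $g$ be holomorphic on $\Delta_1$ with $|g|\le c$. Then $|g(z)-g(0)|\le2c\|z\|$. The partial derivatives of all orders exist, are holomorphic and commute, and $|\partial^\alpha g|\le\alpha!\,2^{|\alpha|}c$ on $\Delta_{1/2}$.

**(A3)** Let $g,p$ be holomorphic functions of $k$ variables, bounded by $c\ge1$ on $\Delta_1$. Let the Taylor series of $p(0,\dots,0,z_k)$ start with $az_k^d$, where $|a|\ge1/c$, and put $\rho=1/(8c^2)$. Then on $\Delta_{\rho^{d+1}/2}$ the functions $g_1,g_2$ defined in the next proof are holomorphic and satisfy
$$g=g_1p+g_2,\qquad |g_1|\le4c^2\rho^{-d},\qquad \partial_k^dg_2=0 .$$

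**(A4)** If $g$ is holomorphic on $\Delta_1$ and $\partial^\alpha g(0)=0$ for $|\alpha|\le d$, then $g=0$. Here $d$ is the bound of Theorem 1 for the sets $\{t\in\mathbb C\mid tz\in\Delta_1,\ g(tz)=b\}$, taken uniformly in $z$, $b$ and the parameters of $g$.

**Proposition 1** *The axioms are true in $\mathbb R$ and can be listed by an algorithm.*

*Proof* (A1) is clear, and (A2) follows from the Schwarz lemma and Cauchy's estimates.

In (A3), write $z=(z',z_k)$. For $\|z'\|\le\rho^{d+1}$ and $|t|=\rho$ the same estimates give
$$|p(z',t)-at^d|\le4c\rho^{d+1}=\rho^d/(2c).$$
So $|p|\ge\rho^d/(2c)$ there, and $p(z',\cdot)$ has $d$ zeros in $|t|<\rho$. The Weierstrass division theorem gives the conclusion, with
$$g_1(z)=\frac1{2\pi\mathrm i}\oint_{|t|=\rho}\frac{g(z',t)}{p(z',t)}\,\frac{dt}{t-z_k}.$$
The remainder $g_2(z',\cdot)$ is the only polynomial of degree less than $d$ for which $|g-g_2|$ is bounded by a multiple of $|p|$ on $|t|\le\rho$. The function $g_1$ is the continuous extension of $(g-g_2)/p$. These are first-order definitions of $g_2$ and $g_1$, computable from those of $g$ and $p$.

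In (A4), suppose that $g\neq0$. On some line through $0$ it vanishes to a finite order greater than $d$. It then takes small nonzero values at more than $d$ isolated points of that line, contrary to the choice of $d$. □

**The algorithm** enumerates all formal derivations from (A1)–(A4) and stops when it derives (4). By Proposition 1 it stops only on true assertions. To see when it stops, we study the models of the axioms.

For the rest of this section, $M$ is a model that contains $\mathbb R$ as a proper ordered subfield. Its function $\mathsf e$ need not agree with the real one on $\mathbb R$.

Let $\mathcal W_k$ be the set of those series in $\mathbb R[[X_1,\dots,X_k]]$ that are Taylor series at $0$ of a function of the following kind: it is definable in $M$ with parameters, and it is holomorphic and bounded by an integer on some $\Delta_\rho$ with rational $\rho>0$.

**Lemma 1** *The $\mathcal W_k$ are $\mathbb R$-algebras of convergent series, containing the polynomials and the series of exp, cos and sin. They are closed under differentiation, substitution of series without constant term, inversion of units and Weierstrass division. Each $g\in\mathcal W_k$ determines a function $g^M:\mathfrak o_M^k\to g(0)+\mathfrak o_M$, and $g\mapsto g^M$ respects polynomials, sums, products and substitutions.*

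*Proof* After a rational rescaling, the axioms apply to each of the functions above. Convergence and closure under differentiation follow from (A2). The product and chain rules hold in every ordered field. Together with the first estimate in (A2), they give closure under products and substitutions. The series of exp, cos and sin come from $\mathsf e(X)$ and $\mathsf e(\pm\mathrm iX)$.

In (A3), the Taylor series of $g_1,g_2$ solve the formal division problem over $M[\mathrm i]$. Its solution is unique, so it has coefficients in $\mathbb R$ if those of $g$ and $p$ do. This gives division, and the case $d=0$ gives inversion.

By (A4), two functions with the same series agree on a polydisc of rational radius, so $g^M$ is well defined. Applying this to $g(z)$ and $\overline{g(\bar z)}$ shows that $g^M$ has values in $M$. By (A2) they lie in $g(0)+\mathfrak o_M$. □

Call a real closed field $K\supsetneq\mathbb R$ a **$\mathcal W$-field** if it carries functions $g^K$ with the properties in the last sentence of Lemma 1. Both $M$ and ${}^*\mathbb R$ are $\mathcal W$-fields. The next lemma adapts the elimination argument of Denef and van den Dries (1988); see also van den Dries (1988).

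**Lemma 2** *Let $K,K'$ be $\mathcal W$-fields with a common ordered subfield $K_0\supseteq\mathbb R$. Suppose that on infinitesimal tuples from $K_0$ all $g^K$ and $g^{K'}$ agree and take values in $K_0$. Let $\delta\in\mathfrak o_{K_0}^k$ and $g_1,\dots,g_\nu\in\mathcal W_{k+l}$. Then $(g_1(\delta,Y),\dots,g_\nu(\delta,Y))$ attains the same sign vectors on $\mathfrak o_K^l$ as on $\mathfrak o_{K'}^l$.*

*Proof* Weierstrass division implies, by Rückert's argument, that the $\mathcal W_k$ are Noetherian local rings whose maximal ideals are generated by the variables. Their completions are the formal power series rings. So ideal membership can be tested with formal series.

We use induction on $l$, for all $k$. The case $l=0$ is trivial. Expand one of the given series as $g=\sum_\alpha a_\alpha(X)Y^\alpha$. Choose $d$ such that the $a_\alpha$ with $|\alpha|<d$ generate the ideal generated by all $a_\alpha$. The terms with $|\alpha|\ge d$ sum to an element of the ideal generated by the $a_\alpha Y^\beta$ with $|\alpha|<d=|\beta|$. Hence
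$$g=\sum_{|\alpha|<d}a_\alpha(X)\,b_\alpha(X,Y),\qquad b_\alpha\in Y^\alpha+(Y)^d\,\mathcal W_{k+l}.$$

If all these $a_\alpha(\delta)$ vanish, then $g(\delta,\cdot)=0$ in both fields, and we drop $g$. Otherwise let $a_\beta(\delta)$ have maximal modulus among them. Write $a_\alpha(\delta)/a_\beta(\delta)=c_\alpha+\delta'_\alpha$ with $c_\alpha\in\mathbb R$ and $\delta'_\alpha\in\mathfrak o_{K_0}$. Then
$$g(\delta,Y)=a_\beta(\delta)\,\tilde g(\delta,\delta',Y),\qquad \tilde g:=\sum_{|\alpha|<d}(c_\alpha+X'_\alpha)\,b_\alpha(X,Y).$$
Since $c_\beta=1$, we have $\tilde g(0,0,Y)\ne0$. After enlarging $\delta$, we may therefore assume that $g_j(0,Y)\neq0$ for all $j$.

A real linear change of $Y$ makes all $g_j$ regular in $Y_l$. By Weierstrass preparation, each is a unit times a monic polynomial in $Y_l$ whose other coefficients lie in $\mathcal W_{k+l-1}$ and vanish at $0$. The units have constant sign.

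For infinitesimal $Y_1,\dots,Y_{l-1}$, all roots of these polynomials are infinitesimal. So a sign vector is attained at an infinitesimal $Y_l$ exactly if it is attained at some $Y_l$ in the field. By Tarski's theorem, this depends only on the signs of finitely many polynomials in the coefficients. These lie in $\mathcal W_{k+l-1}$, and the induction hypothesis applies. □

By (A1), $\mathsf e_M(z):=\mathsf e(z/k)^k$ is independent of the integer $k>|z|$. It defines a homomorphism on the finite elements of $M[\mathrm i]$. Let $E_M$ be the corresponding version of $E$. We now show that $E_M$ is the true function $E$ up to an infinitesimal additive error in the argument.

**Proposition 2** *If ${}^*\mathbb R$ is sufficiently saturated, $M$ can be identified with an ordered subfield of ${}^*\mathbb R$ containing $\mathbb R$, in such a way that the following holds. There are additive maps $D_1,D_{\mathrm i}:\mathbb R\to\mathfrak o_{{}^*\mathbb R}$ such that, with $D(a):=(D_{\lambda_j}(a_j))_j$,*

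$$E_M(\xi)=E\big(\xi+D(\operatorname{st}\xi)\big)\qquad\text{for all finite }\xi\in M^q. \tag{5}$$

*Moreover, let $S$ be semialgebraic over $M$, with $(\xi,E_M(\xi))\notin S$ for all finite $\xi\in M^q$. Then*

$$\big(\xi,E(\xi+D(\operatorname{st}\xi))\big)\notin S\qquad\text{for all finite }\xi\in{}^*\mathbb R^q. \tag{6}$$

*Proof* Take an unknown $t_\delta$ for each $\delta\in\mathfrak o_M$. Require that $|t_\delta|<1/j$ for all $j\ge1$, and that $g(t_{\delta_1},\dots,t_{\delta_k})$ have the sign of $g^M(\delta_1,\dots,\delta_k)$ for all $g\in\mathcal W_k$. By Lemma 2 with $K_0=\mathbb R$, any finitely many of these conditions can be met in ${}^*\mathbb R$. By saturation all can.

The conditions for the series $X_0-g(X)+g(0)$ show that the map $c+\delta\mapsto c+t_\delta$, $c\in\mathbb R$, commutes with all $g$. In particular it is an order-preserving ring embedding of the finite elements, and it extends to their quotient field $M$.

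For $a\in\mathbb R$, the quotient $\mathsf e_M(\lambda a)/e^{\lambda a}$ is infinitely close to $1$ by (A1). It lies in $M$ for $\lambda=1$ and has modulus $1$ for $\lambda=\mathrm i$. So it equals $e^{\lambda D_\lambda(a)}$ for a unique infinitesimal $D_\lambda(a)$, which is additive in $a$. On infinitesimals, $E_M$ and $E$ agree. This gives (5).

Fix $a\in\mathbb R^q$. With products taken componentwise, the condition $(a+Y,E_M(a)E(Y))\in S$ is a Boolean combination of sign conditions on polynomials in $Y$ and the real coordinates of $E(Y)$. Their coefficients lie in $M$, and after scaling they are finite. The polynomials then have the form $g(\delta,Y)$ of Lemma 2. That lemma, with $K_0=K=M$ and $K'={}^*\mathbb R$, gives (6). □

## 5 Verification of stable assertions

The error $D(a)$ may depend on $a$ in a completely irregular way. To replace it by a smooth function, we show that only finitely many linear conditions on it matter.

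Call $\mu\in\mathbb Z^q$ **pure** if $\lambda_j$ has the same value $\lambda$ for all $j$ with $\mu_j\ne0$. A **flat** is a nonempty set
$$\Lambda=\{a\in\mathbb R^q\mid Aa=b\},$$
where $A$ is an integer matrix with pure rows and $b$ is real. The whole space is a flat. For pure $\mu$ we have $\mu^TD(a)=D_\lambda(\mu^Ta)$. Hence $AD(a)$ has the same value $\beta_\Lambda$ for all $a\in\Lambda$. We put
$$\mathcal D_\Lambda:=\{\eta\in\mathfrak o_{{}^*\mathbb R}^q\mid A\eta=\beta_\Lambda\}.$$
This set is convex and contains $D(a)$ for every $a\in\Lambda$.

Fix $a^0\in\Lambda$ and a countable field $\Bbbk\subset\mathbb R$ containing the real coordinates of $(a^0,E(a^0))$. For $a\in\Lambda$ and each row $\mu$ of $A$, the numbers $\mu^Ta$ and $\prod_jE_j(a)^{\mu_j}$ do not depend on $a$, so they lie in $\Bbbk[\mathrm i]$. For a derivation $\partial$ of $\mathbb R$ over $\Bbbk$, extended by $\partial\mathrm i=0$, it follows that
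$$\omega_a(\partial):=\Big(\frac{\partial (E_j(a))}{\lambda_jE_j(a)}-\partial a_j\Big)_{j=1,\dots,q}$$
is a real vector in $\ker A$. The map $\omega_a$ is $\mathbb R$-linear.

The next lemma is a consequence of Ax's theorem, of a kind familiar from Zilber (2002).

**Lemma 3** *The points $a\in\Lambda$ at which $\omega_a$ does not map onto $\ker A$ lie in countably many flats properly contained in $\Lambda$.*

*Proof* Let $d=\dim\Lambda$, and let $a$ be such a point. Let $V$ be the $\Bbbk$-Zariski closure of $p=(a,E(a))\in\mathbb R^{3q}$. The tangent vectors of $V$ at its generic point $p$ are exactly the vectors $\partial p$. Hence the vector of forms $\omega=(dy_j/(\lambda_jy_j)-d\xi_j)_j$ has generic rank $\rho<d$ on $V$.

The smooth real points of $V$ at which $\omega$ is defined and has rank $\rho$ form an analytic manifold $V^\circ$ of dimension $\dim V$, containing $p$. Locally $\omega$ is the differential of $(\lambda_j^{-1}\log y_j-\xi_j)_j$, and the graph of $E$ is a level set of this map. By the constant rank theorem, the graph meets $V^\circ$ in an analytic manifold of dimension $\dim V-\rho$. Let $Z$ be its component containing $p$.

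Since $\Bbbk$ is countable, only countably many $V$, and hence countably many $Z$, arise in this way. On $Z$ we have $A\xi=b$. It suffices to show that $\xi(Z)$ lies in a smaller flat.

Suppose not. An integer relation $\sum\mu_j\lambda_j\xi_j=\text{const}$ on $Z$ splits into real and imaginary parts, which are pure relations. Both must then hold on all of $\Lambda$. So the functions $\lambda_j\xi_j$ span a $\mathbb Q$-space of dimension $d$ modulo constants. Their Jacobian has rank $\dim Z$, as $Z$ lies in a graph over $\xi$. Theorem 2 gives
$$\dim V\ge d+\dim Z=d+\dim V-\rho,$$
contradicting $\rho<d$. □

We come to the central step.

**Proposition 3** *Let $S\subseteq\{\|\xi\|<B\}$ be semialgebraic over $M$ and satisfy (6). For every flat $\Lambda$, the set*
$$Z_\Lambda:=\{a\in\Lambda\mid(\xi,E(\xi+\eta))\in S\ \text{ for some }\xi\approx a,\ \eta\in\mathcal D_\Lambda\}$$
*is covered by finitely many flats properly contained in $\Lambda$.*

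*Proof* **Step 1: passage to series.** Let the finite set $P$ consist of the parameters in a quantifier-free description of $S$, the entries of $\beta_\Lambda$, and one positive infinitesimal. The set
$$Y:=\{(\xi,\eta)\mid\|\eta\|\le1,\ A\eta=\beta_\Lambda,\ (\xi,E(\xi+\eta))\in S\}$$
is definable over $P$ in the language of $\mathbb R_{\rm an}$. We have $Z_\Lambda=\{a\in\Lambda\mid(a,0)\in\operatorname{st}Y\}$. By Theorem 3, $Z_\Lambda$ is a finite union of connected analytic manifolds.

Regard $P$ as a subset of the Hahn field $H$ of Theorem 3. Its group $\Gamma$ is countable, so we may choose $\Bbbk$ to contain all coefficients of the series in $P$.

A real point lies in the standard part of a definable set exactly if the set meets every ball of positive real radius about that point. Indeed, the distance from the point to a nonempty definable set exists by o-minimality, and it is then infinitesimal. Consequently, a set defined over $\mathbb R\cup P$ has the same standard part in ${}^*\mathbb R$ and in $H$.

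Fix $a\in Z_\Lambda$. By (6), the fiber of $Y$ over $\eta=D(a)$ has no point $\xi\approx a$. So it misses a ball of real radius $\rho>0$ about $a$. Thus $0$ lies in the standard part of
$$\{\eta\mid A\eta=\beta_\Lambda,\ (\xi,\eta)\notin Y\text{ whenever }\|\xi-a\|<\rho\}.$$
Also $(a,0)\in\operatorname{st}Y$. Passing to $H$, we find $\eta^0,\eta^1\in\mathfrak o_H^q$ with $A\eta^0=A\eta^1=\beta_\Lambda$ such that

$$(\xi,E(\xi+\eta^0))\notin S\quad\text{for all }\xi\approx a, \tag{7}$$

$$(a+\delta,\ E(a)E(\delta+\eta^1))\in S\quad\text{for some }\delta\in\mathfrak o_H^q. \tag{8}$$

**Step 2: moving the error.** We claim that $\omega_a$ is not onto $\ker A$. Suppose that $\kappa_l=\omega_a(\partial_l)$, $l=1,\dots,d$, is a basis of $\ker A$. Let the derivations $\partial_l$ act on series coefficientwise. For $s\in\mathfrak o_H^d$ define
$$\tau_s(c):=\sum_{\alpha\in\mathbb N^d}\frac{s^\alpha}{\alpha!}\,\partial_1^{\alpha_1}\cdots\partial_d^{\alpha_d}c\qquad(c\in H).$$
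The sum exists by Theorem 4, since the derivations do not enlarge supports.

By the Leibniz rule, $\tau_s$ is a field homomorphism; this does not require the $\partial_l$ to commute. It keeps the leading term of every series, so it preserves the order and standard parts. It fixes $\Bbbk$ and $P$, so it maps $S$ into $S$. It commutes with summable sums, and hence with $E$ on infinitesimals, because the series of exp, cos and sin have rational coefficients.

Apply $\tau_s$ to (8), and put $\xi':=\tau_s(a+\delta)\approx a$. We obtain

$$\big(\xi',\,E(\xi'+\tau_s\eta^1+\varphi(s))\big)\in S, \tag{9}$$

where
$$\varphi_j(s):=\frac1{\lambda_j}\log\frac{\tau_s(E_j(a))}{E_j(a)}-(\tau_sa_j-a_j).$$
Here $\varphi$ is a formal power series in $s$ with real coefficients, no constant term, and linear part $\sum s_l\kappa_l$. For each row $\mu$ of $A$, the map $\tau_s$ fixes $\mu^Ta$ and $\prod_jE_j(a)^{\mu_j}$, so $A\varphi(s)=0$. Furthermore, $A\tau_s\eta^1=\tau_s\beta_\Lambda=A\eta^0$. Therefore
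$$\sum_l\Psi_l(s)\kappa_l:=\eta^0-\tau_s\eta^1-\Big(\varphi(s)-\sum_ls_l\kappa_l\Big)$$
defines a map $\Psi:\mathfrak o_H^d\to\mathfrak o_H^d$. For $s\ne s'$,
$$\operatorname{ord}(\Psi(s)-\Psi(s'))\ge\operatorname{ord}(s-s')+\min(\operatorname{ord}\eta^1,\operatorname{ord}s,\operatorname{ord}s')>\operatorname{ord}(s-s').$$
By Theorem 4, $\Psi$ has a fixed point $s$. Then $\tau_s\eta^1+\varphi(s)=\eta^0$, so (9) contradicts (7). This proves the claim.

**Step 3: finiteness.** The field $\Bbbk$ does not depend on $a$. By Step 2 and Lemma 3, $Z_\Lambda$ is covered by countably many smaller flats. A connected analytic manifold covered by countably many affine subspaces lies in one of them, by Baire's theorem and the identity theorem. By Step 1, finitely many flats suffice. □

We can now prove the main result.

**Theorem 5** *Given a code list and an assertion (3), the algorithm of Section 4 stops whenever the assertion is stable. It stops only if the assertion is true.*

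*Proof* The second statement follows from Proposition 1. For the first, suppose that the algorithm does not stop. We show that the assertion is not stable.

By the completeness theorem, (4) is false in some model $M$ of the axioms. We take $M$ to be $\aleph_1$-saturated. Then it has nonzero infinitesimals, and its finite elements modulo infinitesimals form the field $\mathbb R$. As $M$ is real closed, a maximal subfield of the finite elements maps isomorphically onto this residue field. We identify that subfield with $\mathbb R$ and apply Proposition 2.

Let $w$ and $(u^j,\xi^j,y^j)$, $j=1,\dots,r$, witness the failure of (4) in $M$. Let $z^j$ consist of the first $n$ entries of $u^j$. The set
$$S:=\{(\xi,y)\mid\exists u:\ (u,\xi,y)\in\mathcal C,\ \theta(w,u^1,\dots,u^r,u)\}$$
is semialgebraic over $M$ and misses the graph of $E_M$. So it satisfies (6).

Apply Proposition 3 to $\mathbb R^q$, then to each of the resulting flats, and so on. Dimensions decrease, so we obtain a finite family $\mathcal F$ of flats. It contains $\mathbb R^q$, and for every $\Lambda\in\mathcal F$ the set $Z_\Lambda$ is covered by members of $\mathcal F$ properly contained in $\Lambda$.

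For real $x\in\mathbf x$, let $a(x)$ be the vector $\xi$ of the unperturbed evaluation. For $z\in\mathbf x$ put
$$U_z:=\{x\in\mathbf x\mid\text{every }\Lambda\in\mathcal F\text{ containing }a(x)\text{ contains }a(z)\}.$$
This is a relatively open neighborhood of $z$. Choose a smooth partition of unity $\psi_1,\dots,\psi_\nu$ on $\mathbf x$ with $\mathbf x\cap\operatorname{supp}\psi_l\subseteq U_{x^l}$ for suitable points $x^l\in\mathbf x$. We arrange that each $\operatorname{st}z^j$ is one of the $x^l$, and that the corresponding $\psi_l$ equals $1$ near it while the others vanish there. Define, over ${}^*\mathbb R$,

$$h(x):=\sum_{l=1}^\nu\psi_l(x)\,c_l,\qquad c_l:=D(a(x^l)). \tag{10}$$

We show that the assertion fails for $u^h$.

First consider the witnesses. By (5) and (2), $u^j=u(z^j,D(\operatorname{st}\xi^j))$. By continuity, $\operatorname{st}\xi^j=a(\operatorname{st}z^j)$. So $h$ has the constant value $D(\operatorname{st}\xi^j)$ near $z^j$. Hence $u^h(z^j)=u^j$, and the expressions substituted for derivatives in $\theta$ are correct for $u^h$ at $z^j$.

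Now take any $x\in{}^*\mathbf x$. Let $(u,\xi,y)$ be its perturbed evaluation, so that $y=E(\xi+h(x))$. Then $\xi\approx a:=a(\operatorname{st}x)$. Let $\Lambda$ be a minimal member of $\mathcal F$ containing $a$. By minimality, $a\notin Z_\Lambda$.

If $\psi_l(x)\ne0$, then $\operatorname{st}x\in U_{x^l}$. So $a(x^l)\in\Lambda$, and $c_l\in\mathcal D_\Lambda$. By convexity, $h(x)\in\mathcal D_\Lambda$. Since $a\notin Z_\Lambda$, it follows that $(\xi,y)\notin S$. Thus $\theta$ fails at $x$, as required.

Finally, consider the set of real vectors $(c_1,\dots,c_\nu)$ for which the assertion fails under the perturbation $\sum\psi_lc_l$. Its extension to ${}^*\mathbb R$ contains the infinitesimal vector in (10). By transfer, it has $0$ in its closure. The $\psi_l$ are fixed smooth functions, so these perturbations are arbitrarily small in every $C^k$ norm. Hence the assertion is not stable. □

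## 6 Enclosures, exclusion regions and uniqueness regions

Theorem 5 applies directly to assertions (a)–(e). Thus stable inclusion, exclusion and uniqueness regions can all be verified, however degenerate the Karush–John system is. The exclusion region in (c) may contain saddle points and maxima.

Let $f^*(h)$ be the optimal value of the perturbed problem. We call (1) **well-posed** if $\limsup f^*(h)\le f^*$ as $h\to0$ in the $C^\infty$ topology. For smooth code lists, this holds whenever the optimal value is continuous under smooth perturbations of $f$ and $F$.

**Corollary 1** *There is an algorithm that, given a factorable problem, produces valid lower and upper bounds on $f^*$ and has the following properties.*

1. *If the problem is infeasible, it proves this in finite time.*
2. *If the problem is feasible and well-posed, both bounds converge to $f^*$. Every rational box without a global minimizer is then discarded in finite time.*

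*Proof* Run the algorithm in parallel on the assertion of infeasibility, and on (a) and (b) for all rational $c$ and all rational subboxes.

Infeasibility and (b) for a box are stable whenever they are true. Indeed, $u^h\to u$ uniformly as $h\to0$, so counterexamples for a sequence $h\to0$ would accumulate at a counterexample for $h=0$. This gives the first statement and the convergence of the lower bounds.

For a well-posed problem, (a) with $R^i=\mathbf x$ is stable for every $c>f^*$, so the upper bounds converge. A box without a global minimizer satisfies (b) for some rational $c>f^*$. It is discarded once (b) and the upper bound $c$ have been proved. □

The next corollary answers the question of Franek, Ratschan and Zgliczynski (2016) for elementary and piecewise linear function symbols. Their impossibility theorem fails once the expressions may be inspected.

**Corollary 2** *There is an algorithm for systems $F(x)=0$, $G(x)\ge0$, $x\in\mathbf x$, given by a code list, with any numbers of variables and constraints. It never gives a wrong answer on solvability. It stops if the system is unsolvable, and also if it remains solvable under all sufficiently small continuous perturbations of $F$ and $G$.*

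*Proof* Since $u^h\to u$ uniformly, solvability is stable in the second case. Unsolvability is stable as in the preceding proof. □

Definition 2 allows only one existential point, and no derivatives at that point. Lifting either restriction is at least as hard as dropping stability altogether.

**Proposition 4** *Suppose that some algorithm had the properties in Theorem 5 for assertions with first derivatives at the existential point, or for assertions with two existential points. Then feasibility would be decidable for all factorable problems.*

*Proof* By (2), feasibility means that $(\xi,E(\xi))\in S$ for some $\xi\in[-B,B]^q$, where $S$ is semialgebraic over $\mathbb Q$. Take the smooth code list on this box that computes $y=E(\xi)$.

In the first case, assert that some $\xi$ satisfies one of the following:

- $(\xi,y)\in S$;
- $\partial y_j/\partial\xi_l\ne\lambda_j\delta_{jl}y_j$ for some $j,l$;
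- $\xi=0$ and $y_j\ne1$ for some $j$.

For $h=0$ this is feasibility. For every small $h$ that does not vanish identically on the box, the second or third alternative holds. So the assertion is stable if the problem is feasible, and false otherwise.

In the second case, replace the last two alternatives by these:

- $\xi'=\xi/2$ and $(y_j')^2\ne y_j$ for some $j$;
- $\|\xi\|\le1$ and $|y_j-1-\lambda_j\xi_j|>\xi_j^2$ for some $j$.

Neither holds for $h=0$. If the first never holds for a small $h$, then $h(\xi)=2h(\xi/2)$, so $h$ is linear. If the second never holds either, then $h=0$. We reach the same conclusion.

Thus feasibility could be verified whenever it holds. Infeasibility can be verified by Corollary 1. □

No unconditional decision procedure for feasibility is known, even when exp is the only transcendental function, and Theorem 5 does not provide one. Nor does it decide whether an assertion is stable.

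## 7 Examples

The examples are small enough for stability to be checked by hand. The algorithm itself needs no such argument.

*Example 1* Identify $\mathbb R^4$ with $\mathbb C^2$, and put
$$G(w_1,w_2)=\big(2w_1^2\bar w_2,\ |w_1|^4-|w_2|^2\big)\in\mathbb R^3.$$
On $\mathbf x=[-1,1]^5$ consider the four constraints
$$F(x)=\big(G(x_1-\cos x_1,\dots,x_4-\cos x_4),\ e^{x_5}-2\big)=0.$$
There is exactly one feasible point, and the Jacobian has rank $1$ there. So tests that require full rank do not apply.

The map $G$ is a map of degree $2$ followed by the Hopf map. It represents twice a generator of $\pi_3(S^2)=\mathbb Z$. Near its zero, $F$ represents the suspension of this class, which vanishes in $\pi_4(S^3)=\mathbb Z/2$. Arbitrarily small continuous perturbations therefore remove the zero, and no test for robustness under such perturbations can succeed.

After a $C^1$-small perturbation, however, the last equation still determines $x_5$ as a continuous function of the other variables. The remaining three equations have a zero, because the class of $G$ is nonzero. The perturbed feasible points converge to the original one. Hence the problem is well-posed for every factorable objective, and Corollary 1 applies.

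*Example 2* On $[-1,1]^2$ let
$$f(x)=(e^{x_1}-x_2-2)^4+(\sin x_1+x_2)^4 .$$
The Hessian vanishes at the minimizer, which is near $(0.449,-0.434)$. So the construction of Schichl, Markót and Neumaier (2014) does not apply.

The two inner functions define an injective map with Jacobian determinant $e^{x_1}+\cos x_1>0$. It remains an embedding for $C^1$-small $h$, and the interior local minimizers of the perturbed objective are its zeros. Thus the assertion that the open box contains at most one local minimizer is stable, and Theorem 5 verifies it. General smooth perturbations of $f$ can split the minimizer, so here it matters that only the transcendental steps are perturbed.

*Example 3* Let a factorable function $g$ change sign on a box. Write $g(x)=0$ as two inequalities, that is,
$$g(x)-s_1=0,\qquad g(x)+s_2=0,\qquad s\in[0,1]^2 .$$
This is one of the degeneracies named by Schichl, Markót and Neumaier. If the code list evaluates $g$ once, feasibility is stable by the intermediate value theorem, and the reformulation need not be undone.

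In contrast, feasibility of $e^x-1-x=0$ on $[-1,1]$ is not stable, since every constant $h>0$ destroys it. Theorem 5 gives no guarantee of termination for this problem.
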